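# THE ORDER OF ERROR ACCUMULATION IN SEQUENTIAL CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peng–Huang estimator of the censored quantile regression process and its smoothed version are computed one quantile level at a time, so each estimate inherits the errors of its predecessors. Existing theory bounds the accumulated error by a factor exponential in a density ratio $\rho$. We determine the true worst-case order of this factor. For fixed levels of censoring and heteroscedasticity, however small, the logarithm of the variance inflation is of order $\min(p,\rho)$ for general $p$-dimensional designs, $\rho^{1/(q-1)}$ for designs with bounded $q$th moments, and $\sqrt{\log\rho\,\log\log\rho}$ for sub-Gaussian designs. All three orders follow from one formula, for which we prove matching upper and lower bounds. The upper bound also holds in finite samples. Accumulation can destroy consistency: we construct correctly specified models with $O(\log n)$ covariates and arbitrarily light censoring in which the estimator is inconsistent, with or without smoothing. Among comparably regular models, the order $\log n$ cannot be reduced.

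*Keywords and phrases:* Censored quantile regression, Error propagation, Growing dimension, Inconsistency, Sequential estimating equations.

## 1. Introduction

Censored quantile regression (CQR) describes how covariates act on different parts of a survival distribution. When the conditional quantiles are linear over a range of levels, the coefficients can be estimated without a model for the censoring time. The methods of Portnoy [11], Peng and Huang [10] and Huang [5] do so by working upward through the levels. The fits at lower levels determine how censored observations are treated at the current one, so estimation errors are passed on.

In fixed dimension, the limiting distribution involves a product integral of matrices that records this effect [10, 12], and efficiency improvements are studied in [8]. In high dimensions, Zheng, Peng and He [13] obtained an error bound with a factor exponential in the sparsity; see also [3]. He, Pan, Tan and Zhou [4] smoothed the estimating equations and removed that factor. For their unpenalized estimator they proved

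$$
\sup_{\tau\in[\tau_L,\tau_U]}\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\lesssim\Big(\frac{1-\tau_L}{1-\tau_U}\Big)^{C_0\rho}\,\underline g^{-1}\sqrt{\frac{p+\log n}{n}},\qquad \rho=\bar f/\underline g. \tag{1}
$$

Here $\bar f$ is an upper bound on the conditional density of the observed time, and $\underline g$ is a lower bound on the sub-density of the uncensored times. The ratio $\rho$ is large when, given the covariates, censoring is concentrated in a short period. The recent analysis of a streaming version [6] treats these density bounds as constants.

The exponential factor in (1) comes from a Gronwall-type argument, and there are reasons to suspect that it is an artifact. The linearized recursion is contractive when its coefficients are frozen at any one level, and in a location-shift model nothing accumulates. We are not aware of any lower bound. This paper asks how much error the recursion can actually accumulate.

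We measure accumulation by $\mathcal V$, the largest ratio of the asymptotic variance of a contrast to that of ordinary quantile regression on the uncensored responses. Table 1 gives the answer. The exponential order in (1) is attained for general designs. Under a bounded fourth moment, the correct exponent is the cube root of $\rho$. For sub-Gaussian designs, the factor is unbounded but smaller than every power of $\rho$.

TABLE 1. *Worst-case order of $\log\mathcal V$ for fixed levels of censoring and heteroscedasticity. The exponent in (1) is of order $\rho$ in every row.*

| Design | Upper and lower bound |
|---|---|
| General, dimension at most $p$ | $\min(p,\rho)$ |
| Bounded $q$th moments, any dimension | $\rho^{1/(q-1)}$ |
| Sub-Gaussian, any dimension | $\sqrt{\log\rho\,\log\log\rho}$ |

We then follow the nonlinear recursion until sampling noise of size $n^{-1/2}$ has grown to constant size. This shows that the estimator can be inconsistent when $p$ and $\rho$ are both $O(\log n)$. It happens even if every subject has censoring probability below one percent and the densities at each quantile level agree across subjects to within one percent.

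The linearization we start from is that of [10, 12, 4]. That switching between stable linear systems can produce instability is classical in control theory [9]. The new ingredients are an inequality that limits such switching in CQR, and a family of linear quantile models that attains the limit. In these models the population recursion can be solved exactly.

Section 2 defines the estimator and its linearization. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–C.

NOTATION. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|u\|_\Sigma=|\Sigma^{1/2}u|$. Unless stated otherwise, numbered constants and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\tau_L,\tau_U$ and on $b,K,a_0$ in Section 3.1.

## 2. Sequential Censored Quantile Regression

Let $z$ be a response and $x\in\mathbb R^p$ a covariate vector with $x_1\equiv1$ and $\Sigma=\mathbb E(xx^T)$ positive definite. On a fixed interval $\mathcal I=[\tau_L,\tau_U]\subset(0,1)$, the conditional $\tau$-quantile of $z$ is
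$$t_\tau(x)=x^T\beta^*(\tau).$$
The censoring time $C\in(-\infty,\infty]$ is independent of $z$ given $x$, and both have continuous conditional (sub-)densities on $\mathbb R$. We observe $n$ independent copies of $(y,\Delta,x)$, where $y=z\wedge C$ and $\Delta=1(z\le C)$. As in [4, 11, 13], there is no censoring below $t_{\tau_L}(x)$.

**2.1. The estimator.** Take a grid $\tau_L=\tau_0<\dots<\tau_m=\tau_U$ with mesh $\delta^*$, and put $H(\tau)=-\log(1-\tau)$. For a kernel $K$, let $\bar K_h(t)=\int_{-\infty}^{t/h}K(s)\,ds$ if $h>0$, and $\bar K_0(t)=1(t\ge0)$. Define successively

$$
\hat Q_k(\beta)=\frac1n\sum_{i=1}^n\Big[\Delta_i\bar K_h(x_i^T\beta-y_i)-\tau_L-\sum_{j<k}\bar K_h(y_i-x_i^T\hat\beta_j)\{H(\tau_{j+1})-H(\tau_j)\}\Big]x_i .
$$

The map $\hat Q_k$ is a subgradient of a convex function, and $\hat\beta_k$ is any minimizer of that function. Set $\hat\beta(\tau)=\hat\beta_k$ on $[\tau_k,\tau_{k+1})$ and $\hat\beta(\tau_U)=\hat\beta_m$. This is the estimator of [10], started at $\tau_L$, when $h=0$, and that of [4] when $h>0$. If a minimizer fails to exist, the error is taken to be infinite.

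**2.2. The linearized recursion.** Let $f_z$ and $f_y$ be the conditional densities of $z$ and $y$, and let $g(t|x)=\partial_t\mathbb P(y\le t,\Delta=1|x)$. On the quantile scale, write
$$f(\tau,x)=f_z(t_\tau(x)|x),\qquad S(\tau,x)=\mathbb P\{C>t_\tau(x)|x\},\qquad \nu=-\partial_\tau S .$$
At $t=t_\tau(x)$ we have $g=fS$ and $f_y=f\{S+(1-\tau)\nu\}$. Define the following functions of $\tau$:
$$A=\mathbb E(Sxx^T),\quad B=\mathbb E(\nu xx^T)=-A',\quad J=\mathbb E(fSxx^T),\quad N=\mathbb E(f\nu xx^T).$$

To first order, the error $\delta=\hat\beta-\beta^*$ solves

$$
J(\tau)\delta(\tau)+\int_{\tau_L}^\tau\Big\{\frac{J(s)}{1-s}+N(s)\Big\}\delta(s)\,ds=m_n(\tau), \tag{2}
$$

where
$$m_n(\tau)=\frac1n\sum_{i=1}^n\Big[\tau_L+\int_{\tau_L}^\tau1\{y_i\ge t_s(x_i)\}\,dH(s)-\Delta_i1\{y_i\le t_\tau(x_i)\}\Big]x_i$$
is the usual counting-process martingale. With $m_n(\tau_L-)=0$, put
$$Z(\tau)=\int_{[\tau_L,\tau]}\frac{A(s)^{-1}\,dm_n(s)}{1-s}.$$
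Then $Z$ is a centered martingale, and

$$
n\operatorname{Cov}Z(\tau)=\frac{\tau_L}{1-\tau_L}\Sigma^{-1}+\int_{\tau_L}^\tau\frac{A(s)^{-1}}{(1-s)^2}\,ds. \tag{3}
$$

The substitution $\delta=(1-\tau)J^{-1}Au$ turns (2) into
$$du=Du\,d\tau+dZ,\qquad D=A^{-1}(B-NJ^{-1}A).$$
Let $\Phi(\tau,s)$ be the transition matrix of $u'=Du$. The solution of (2) is

$$
\delta_n(\tau)=(1-\tau)J(\tau)^{-1}A(\tau)u_n(\tau),\qquad u_n(\tau)=\int_{[\tau_L,\tau]}\Phi(\tau,s)\,dZ(s). \tag{4}
$$

Note that $D=0$ if there is no censoring or if $f$ does not depend on $x$.

For a fixed model, Lemma A.1 and the central limit theorem show that $\sqrt n\{\hat\beta(\tau)-\beta^*(\tau)\}$ is asymptotically normal with covariance $\Omega(\tau)=n\operatorname{Cov}\delta_n(\tau)$. Ordinary quantile regression [7] on the uncensored responses has asymptotic covariance $\Omega_0(\tau)=\tau(1-\tau)J_0^{-1}\Sigma J_0^{-1}$, where $J_0=\mathbb E(fxx^T)$. The *variance inflation* is
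$$\mathcal V=\sup_{\tau\in\mathcal I}\ \sup_{a\ne0}\ \frac{a^T\Omega(\tau)a}{a^T\Omega_0(\tau)a}.$$

## 3. Theoretical Analysis

**3.1. Regularity conditions.** Statements about $x$ hold almost surely.

CONDITION 3.1 (Regularity). For some $\Lambda\ge2$, $\|x\|_{\Sigma^{-1}}\le\Lambda$. The functions $g(\cdot|x)$ and $f_y(\cdot|x)$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $g(t_\tau(x)|x)\ge1/\Lambda$ on $\mathcal I$.

CONDITION 3.2 (Heteroscedasticity and censoring). There are numbers $\epsilon\in(0,1]$, $\pi\in(0,1/2]$, $M\ge1$ and functions $f_0,\bar\nu$ on $\mathcal I$ such that
$$f_0(\tau)\le f(\tau,x)\le(1+\epsilon)f_0(\tau),\qquad \int_{\mathcal I}\nu(\tau,x)\,d\tau\le\pi,$$
$$\nu(\tau,x)\le\bar\nu(\tau),\qquad\int_{\mathcal I}\bar\nu(\tau)\,d\tau\le\pi M .$$

CONDITION 3.3 (Design tails). Let $\Psi$ be convex and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(1)=1$. For some $b\ge1$, $\mathbb E\Psi\{(a^Tx)^2/b^2\}\le1$ whenever $\|a\|_\Sigma=1$.

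CONDITION 3.4 (Tuning). The kernel $K$ is a symmetric density with finite variance, $h\ge0$, and $h^2+\delta^*\le n^{-1/2-a_0}$ for a fixed $a_0>0$.

Condition 3.1 is a version of the assumptions of [4], and $\Lambda$ enters our upper bounds only through the sample size requirement. Condition 3.4 makes the smoothing and discretization biases negligible. Condition 3.3 always holds with $\Psi(t)=t$ and $b=1$. The choices $\Psi(t)=t^{q/2}$ and $\Psi(t)=2^t-1$ express bounded $q$th moments and sub-Gaussianity.

The number $M$ measures how many distinct censoring schedules the population contains. Following [4], let
$$\bar f=\sup_{t,x} f_y(t|x),\qquad \underline g=\inf\{g(t|x):|t-t_\tau(x)|\le1/2,\ \tau\in\mathcal I\},\qquad\rho=\bar f/\underline g.$$
Since $(1-\tau)\nu\le f_y/g$ at $t_\tau(x)$, one can always take

$$
M=1\vee\frac\rho\pi\log\frac{1-\tau_L}{1-\tau_U}. \tag{5}
$$

**3.2. The order of the variance inflation.** Put $\theta=\epsilon\pi$ and $\omega(t)=\{\Psi^{-1}(t)\}^{1/2}$. By concavity of $\Psi^{-1}$, the ratio $\omega(t)/\sqrt t$ is non-increasing. Define

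$$
\mathcal L=\min\{l\ge1:\ l\ge\theta\,\omega(l)\,\omega(M)\},\qquad \mathcal L_*=\min\{\mathcal L,\ 1\vee\theta^2p\}. \tag{6}
$$

For $\Psi(t)=t^{q/2}$, we have $\mathcal L=1\vee(\theta^qM)^{1/(q-1)}$. In the sub-Gaussian case, $\mathcal L\asymp\theta\sqrt{\log M\log\log M}$ as $M\to\infty$ with $\theta$ fixed.

**THEOREM 3.1 (Upper bound).** *Under Conditions 3.1–3.3, $\log\mathcal V\lesssim\mathcal L_*$, with a constant depending only on $b$.*

**THEOREM 3.2 (Lower bound).** *Suppose $\Psi(t)\le C_\Psi e^t$ for all $t$. There are a number $b$ depending only on $C_\Psi$ and an absolute constant $c_1>0$ with the following property. For every $\epsilon,\pi,M$, some model satisfies Conditions 3.1–3.3 with*
$$p\le6M,\qquad\|x\|_{\Sigma^{-1}}\lesssim\sqrt p,\qquad\rho\lesssim1+\pi M,\qquad\mathcal V\gtrsim e^{c_1\mathcal L}.$$

For general designs of dimension at most $p\ge6$, apply Theorem 3.2 with $\Psi(t)=t$ and with $M\wedge(p/6)$ in place of $M$. Up to an additive constant, the worst-case value of $\log\mathcal V$ is then of order
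$$\epsilon^2\pi^2\min(p,M),$$
uniformly in all four parameters. Together with (5), the two theorems give every row of Table 1 as its entry tends to infinity, for any fixed and sufficiently large $b$.

The lower bound rests on two conservation laws for $u'=Du$. Where no one is censored, $Au$ is constant. Where $f$ does not vary with $\tau$, $J^{-1}Au$ is constant. Tilting the densities, censoring a small group, and undoing the tilt therefore copies part of the error in one coefficient into another. Repeated copying doubles the error, and the copy serves as the source in the next stage.

REMARK 3.1. The restrictions $\epsilon\le1$ and $\pi\le1/2$ only fix the constants. For any $\epsilon>0$ and $\pi<1$, the key inequality (C.3) holds with $4(1-\pi)^{-3}$ in place of $32$.

**3.3. Uniform rate of convergence and inconsistency.** The same exponent controls the error of the estimator itself.

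**THEOREM 3.3 (Uniform rate).** *Assume Conditions 3.1–3.4 and $n\ge(\Lambda e^{\mathcal L_*})^{C_1}$. With probability at least $1-2/n$,*
$$\sup_{\tau\in\mathcal I}f_0(\tau)\,\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\le e^{C_2\mathcal L_*}\sqrt{\frac{p+\log n}{n}}.$$

**THEOREM 3.4 (Inconsistency).** *Fix $q\ge2$, $\epsilon\in(0,1]$ and $\pi\in(0,1/2]$. There is a sequence of models satisfying Conditions 3.1–3.3 with $\Psi(t)=t^{q/2}$, a fixed $b$, $\Lambda=(\log n)^{O(1)}$ and*
$$\max(p,M,\rho)=O\{(\log n)^{q-1}\},$$
*such that for any tuning satisfying Condition 3.4,*
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\Big\{\sup_{\tau\in\mathcal I}\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\ge c\Big\}=1.$$
*The implied constants may depend on $q,\epsilon,\pi$.*

These results locate the threshold for consistency up to constants. Fix $\epsilon$ and $\pi$, and suppose $\Lambda=n^{o(1)}$. By Theorem 3.3, the estimator is uniformly consistent if $\min(p,\rho)\le c\log n$ for a small $c>0$. With bounded $q$th moments, $\rho\le c(\log n)^{q-1}$ also suffices. By Theorem 3.4, both statements fail when $c$ is large.

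REMARK 3.2. The models in Theorem 3.4 are easy to estimate by other means. Delete every observation that shares its covariate value with a censored observation. In the construction of Appendix B, with probability tending to one, this leaves exactly the subjects who cannot be censored. They contribute at least $\Sigma/2$ to the second-moment matrix. Theorem 3.3, applied to this subpopulation, gives the rate $\sqrt{(p+\log n)/n}$.

## 4. Discussion

Error accumulation in sequential CQR is a real effect, and the tails of the design determine its worst-case order. For bounded heteroscedasticity and censoring, our results sharpen the factor in (1). They do not improve the growth condition on $p$ in [4], since Theorem 3.3 requires $n$ to exceed a fixed power of $\Lambda$.

The lower bounds use densities that oscillate across quantile levels, and their constants are not optimized. They show which guarantees are possible and do not predict failure on typical data. For $q>2$, we have determined the order in $M$ when the dimension may be as large as $6M$. The order for $p\ll M$ remains open.

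## APPENDIX A: PROOFS OF THE UPPER BOUNDS

The estimator is equivariant, and $\mathcal V$ is invariant, under invertible linear transformations of $x$. In this appendix and in Sections C.1–C.2 we therefore take $\Sigma=I$. Then $I/2\preceq A\preceq I$ and $p\le\Lambda^2$. Define
$$\Gamma(\beta)=\mathbb E\{x\Delta1(y\le x^T\beta)\},\qquad R(\beta)=\mathbb E\{x1(y\ge x^T\beta)\},$$
and $\bar\Phi(\tau)=\sup_{\tau_L\le s\le s'\le\tau}\|\Phi(s',s)\|$.

**A.1. Technical lemmas.**

**LEMMA A.1 (Linearization).** *Assume Conditions 3.1 and 3.4, and put $\eta=\Lambda^{C_3}\sqrt{\log(n)/n}$. There is a constant $a_1>0$ such that the following hold with probability at least $1-1/n$.*

*(i) Wherever $\hat\beta(\tau)$ is defined,*
$$\Big|\Gamma(\hat\beta(\tau))-\tau_L\mathbb Ex-\int_{\tau_L}^\tau R(\hat\beta(s))\,dH(s)\Big|\le\eta.$$

*(ii) If $n\ge\{\Lambda\bar\Phi(\tau')\}^{C_4}$, then $\hat\beta$ is defined on $[\tau_L,\tau']$, and $|\hat\beta-\beta^*-\delta_n|\le n^{-1/2-a_1}$ there.*

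**LEMMA A.2 (Stability).** *Assume Conditions 3.1–3.3. Then $\|J^{-1}A\|\le\sqrt2/f_0$. If bounded functions $u,F$ satisfy $u(\tau)=F(\tau)+\int_s^\tau Du$ on $[s,\tau_U]$, then*
$$\sup|u|\le e^{C_5\mathcal L_*}\sup|F|,$$
*where $C_5$ depends only on $b$. In particular, $\bar\Phi(\tau_U)\le e^{C_5\mathcal L_*}$.*

**A.2. Proof of Theorem 3.1.** By (3), (4) and the orthogonality of martingale increments,
$$n\operatorname{Cov}u_n(\tau)\preceq2\bar\Phi(\tau)^2\frac{\tau}{1-\tau}I.$$
Hence $\Omega(\tau)\preceq4\bar\Phi(\tau)^2\tau(1-\tau)f_0^{-2}I$. Since $J_0\preceq2f_0I$, we have $\Omega_0(\tau)\succeq\tau(1-\tau)(2f_0)^{-2}I$. Thus $\mathcal V\le16\bar\Phi(\tau_U)^2$, and Lemma A.2 applies. ∎

**A.3. Proof of Theorem 3.3.** Doob's inequality and (3) give $\mathbb E\sup|Z|\lesssim\sqrt{p/n}$. For $|a|=1$, the variable $a^TZ(\tau)$ is an average of i.i.d. centered terms of variance $O(1)$ and size $O(\Lambda)$. Talagrand's inequality in the form of [2] gives, with probability at least $1-1/n$,
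$$\sup|Z|\lesssim\mathbb E\sup|Z|+\sqrt{\frac{\log n}{n}}+\frac{\Lambda\log n}{n}\lesssim\sqrt{\frac{p+\log n}{n}}.$$
Lemma A.2 with $F=Z$ yields $f_0|\delta_n|\le\sqrt2e^{C_5\mathcal L_*}\sup|Z|$. For large $C_1$, Lemma A.1(ii) applies with $\tau'=\tau_U$. As $f_0\le2\Lambda$, its remainder contributes at most $n^{-1/2}$. ∎

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

**B.1. A family of models.** Choose positive weights $\varpi_1,\dots,\varpi_L$ summing to one, and positive integers $d_1,\dots,d_L$, such that

$$
\theta\,\varpi_k\,\omega(1/\varpi_k)\,\omega(d_k/\varpi_k)\ge64\quad\text{for all }k. \tag{B.1}
$$

Let $\alpha_k=\omega(1/\varpi_k)$. The numbers $\gamma_k\in(0,\omega(d_k/\varpi_k)]$ are chosen in Lemma B.1. They satisfy $\gamma_k\le\sqrt{d_k}\,\alpha_k$.

*Covariates.* The coordinates of $x$ are
$$\iota,\quad1-\iota,\quad\chi_0,\dots,\chi_L,\quad\sigma_{ki},\ r_{ki}\qquad(1\le k\le L,\ 1\le i\le d_k).$$
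The first two span the intercept, and $p=3+L+2\sum_kd_k$.

- With probability $1/2$, the subject belongs to the *core*. Then $\iota=1$, the $\chi_k$ and $\sigma_{ki}$ are independent random signs, and $r_{ki}=\chi_{k-1}\sigma_{ki}$.
- With probability $\varpi_k/(2d_k)$, the subject belongs to *cell* $(k,i)$. Then $\iota=0$ and $(\chi_k,r_{ki})=(\pm\alpha_k,\pm\gamma_k)$ with independent signs. All other $\chi$, $\sigma$ and $r$ coordinates vanish.

The matrix $\Sigma$ is diagonal with entries in $[1/2,1]$, because $\omega(t)^2\le t$ for $t\ge1$. *Block* $k$ is the span of the coordinates $\chi_k,r_{k1},\dots,r_{kd_k}$, and $\Pi_k$ is the projection onto it. Block $0$ consists of $\chi_0$.

*Response.* Divide $\mathcal I$ into consecutive *slots* $(k,i)$, in lexicographic order, of length $\ell_k=(\tau_U-\tau_L)\varpi_k/d_k$. The slots with first index $k$ form *stage* $k$, denoted $[s_{k-1},s_k]$. Divide each slot into seven equal parts, and let $\kappa=\epsilon/3$. Let $\vartheta_{ki}$ be the continuous function on $\mathbb R$ that equals $\kappa$ on parts 3–5 of slot $(k,i)$, is linear on parts 2 and 6, and vanishes elsewhere. Set
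$$f(\tau,x)=1+\vartheta_{ki}(\tau)\sigma_{ki}\quad\text{on slot }(k,i).$$
Outside $\mathcal I$, set $f(\tau,x)=\min\{1,\,2\tau/\tau_L,\,2(1-\tau)/(1-\tau_U)\}$. Let $z$ have conditional quantiles $t_\tau(x)=\tau_L+\int_{\tau_L}^\tau ds/f(s,x)$. These are linear in $x$ for all $\tau\in(0,1)$, since on slot $(k,i)$,
$$\frac1f=1+\frac{\vartheta_{ki}^2\,\iota-\vartheta_{ki}\,\sigma_{ki}}{1-\vartheta_{ki}^2}.$$

*Censoring.* Call part 4 of a slot its *window*. For a subject in cell $(k,i)$ with $\chi_kr_{ki}>0$, let $\nu(\cdot,x)$ be the symmetric tent function of mass $\pi$ on the window of slot $(k,i)$. The remaining mass is at $C=\infty$. All other subjects have $C=\infty$.

*Verification of the conditions.* Condition 3.2 holds with $f_0=1-\kappa$ and $M=\sum_kd_k$. With $\ell_*=\min_k\ell_k$, we have
$$|x|^2\lesssim1/\ell_*,\qquad\Lambda\lesssim\ell_*^{-2},\qquad\rho\lesssim1+\pi/\ell_*.$$
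For Condition 3.3, let $|a|\le1$ and split $a^Tx$ into six terms. One comes from the first two coordinates and is bounded by $1$. Three are Rademacher sums restricted to the core, one for each of the families $\chi$, $\sigma$ and $r$. Each of these four terms $X$ has $\mathbb Ee^{X^2/4}\le2$. The fifth term is the $\chi$-part on the cells, for which convexity gives
$$\mathbb E\Psi(X^2)=\tfrac12\sum_k\varpi_k\Psi(a_{\chi_k}^2\alpha_k^2)\le\tfrac12\sum_ka_{\chi_k}^2\le1.$$
The $r$-part on the cells is bounded in the same way. The triangle inequality for the Orlicz norm of $t\mapsto\Psi(t^2)$ gives Condition 3.3, with $b$ depending only on $C_\Psi$.

**B.2. Technical lemmas.**

**LEMMA B.1 (Amplification).** *Under (B.1), the $\gamma_k$ can be chosen so that the following hold.*

*(i) The $(\chi_k,\chi_0)$ entry of $\Phi(s_k,\tau_L)$ is $2^k$.*

*(ii) If $s\le s'$ lie in stages $j\le k$, then $\Phi(s',s)-I$ has range in the sum of blocks $j,\dots,k$, and $\|\Pi_l\{\Phi(s',s)-I\}\|\lesssim2^{l-j}$.*

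The next lemma concerns the nonlinear recursion. Let $\mathcal S_j$ be spanned by the coordinates $\iota$ and $1-\iota$, the blocks $l\ge j$, and the coordinates $\sigma_{li}$ with $l>j$. Thus $\mathbb R^p=\mathcal S_0\supset\mathcal S_1\supset\cdots$. Let $\zeta_j$ be the largest possible length of the projection of $x$ onto $\mathcal S_j$, and define
$$\|u\|_{(k)}=\zeta_{k-1}|u|+\sum_{j=1}^{k-1}\zeta_{j-1}\operatorname{dist}(u,\mathcal S_j).$$
Decomposing $u$ along these nested subspaces shows that $|x^Tu|\le\|u\|_{(k)}$. Put $\hat u(\tau)=\{\hat\beta(\tau)-\beta^*(\tau)\}/(1-\tau)$.

**LEMMA B.2 (One slot).** *Suppose that the ratios of adjacent slot lengths are bounded above and below by constants, and that $\Lambda\eta=o(\ell_*)$. There is a constant $c_2>0$ such that the following holds for large $n$, on the event of Lemma A.1, whenever $\hat\beta$ is defined. If $[s,s']$ is a slot of stage $k$ and $\|\hat u(s)\|_{(k)}\le c_2\ell_k$, then*
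$$|\hat u(s')-\Phi(s',s)\hat u(s)|\lesssim\eta.$$

**B.3. Proof of Theorem 3.2.** If $\mathcal L<2^{13}$, an uncensored logistic location model with one random sign as covariate suffices, since it has $\mathcal V=1$.

Otherwise $\mathcal L=\theta\omega(\mathcal L)\omega(M)$ and $\mathcal L\le M$. Take $L=\lfloor2^{-13}\mathcal L\rfloor$, $\varpi_k=1/L$ and $d_k=d=\lfloor M/L\rfloor$. Since $dL\ge M/2$ and $\omega(t)/\sqrt t$ is non-increasing,
$$\theta\,\frac{\omega(L)}L\,\omega(dL)\ge\theta\sqrt{\frac{\mathcal L}L}\ \frac{\omega(\mathcal L)}{\mathcal L}\ \frac{\omega(M)}{\sqrt2}\ge64.$$
So (B.1) holds, and Section B.1 gives the bounds on $p$, $x$ and $\rho$.

Let $a$ be the unit vector of the coordinate $\chi_L$. At $\tau_U$ we have $J=A$ and $J_0=\Sigma$, so $a^T\Omega_0(\tau_U)a\le1/2$. In (4), the contribution of $Z(\tau_L)$ is uncorrelated with the rest. By (3) and Lemma B.1(i),
$$a^T\Omega(\tau_U)a\ge(1-\tau_U)^2\tau_L4^L.$$
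This proves the theorem. ∎

**B.4. Proof of Theorem 3.4.** Constants may now depend on $q,\epsilon,\pi$. Take
$$L=\lfloor\tfrac12\log_2n\rfloor,\quad j_k=L-k+1,\quad\varpi_k\propto L^{-1}+j_k^{-2},\quad d_k=\lceil(64/\theta)^q\varpi_k^{2-q}\rceil .$$
Then (B.1) holds, and $\ell_k\asymp\varpi_k^{q-1}$. Hence $p,M,\rho\lesssim L^{q-1}$, $\Lambda=L^{O(1)}$, and Lemma B.2 applies. The weights are chosen so that late stages are long:

$$
\max(d_k,\ \zeta_{k-1},\ 1/\ell_k)\lesssim j_k^{O(1)}. \tag{B.2}
$$

We work on the event of Lemma A.1. We may assume that $\hat\beta$ is defined on $\mathcal I$, as otherwise the error is infinite.

STEP 1 (The initial error). Let $k_1=\lfloor\sqrt L\rfloor$, so that $2^{k_1}=n^{o(1)}$ exceeds every fixed power of $L$ for large $n$. By Lemma B.1, $\bar\Phi(s_{k_1})\lesssim2^{k_1}$. Since $J=A$ at the endpoints of slots, Lemma A.1(ii) gives
$$|\hat u(s_{k_1})-u_n(s_{k_1})|\lesssim\eta.$$
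Let $\mathcal B$ be the set of slot endpoints in $[s_{k_1},\tau_U]$. For $s\in\mathcal B$ and $1\le l\le L$, define
$$\bar u(s)=\Phi(s,s_{k_1})u_n(s_{k_1})=\int_{[\tau_L,s_{k_1}]}\Phi(s,t)\,dZ(t),\qquad Y_l=\max_{s\in\mathcal B}|\Pi_l\{\bar u(s)-Z(s_{k_1})\}|.$$
Block $l$ has dimension $d_l+1$ and changes only during stage $l$, so the maximum is over at most $d_l+1$ vectors. By (3) and Lemma B.1(ii), $\mathbb EY_l^2\lesssim(d_l+1)^24^l/n$. The variable
$$W^2=\sum_l\frac{nY_l^2}{4^l(d_l+1)^2j_l^2}$$
therefore has $\mathbb EW^2\lesssim1$, and $Y_l\lesssim Wj_l^{O(1)}2^{-j_l}$. By (3), we may also assume $|Z(s_{k_1})|\le\eta$, which holds with probability tending to one.

STEP 2 (Propagation). Fix $w\ge1$ and suppose $W\le w$. Let $s\in\mathcal B$ lie in stage $k$, and suppose the conclusion of Lemma B.2 holds for all slots between $s_{k_1}$ and $s$. Then

$$
\hat u(s)=\bar u(s)+\sum_{t\in\mathcal B,\ t\le s}\Phi(s,t)\varepsilon_t,\qquad|\varepsilon_t|\lesssim\eta. \tag{B.3}
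$$

By Lemma B.1(ii), $\hat u(s)=\sum_{l=1}^kv_l+O(M\eta)$, where $v_l$ lies in block $l$ and
$$|v_l|\lesssim Y_l+M\eta\,2^{l-k_1}\lesssim w\,j_l^{O(1)}2^{-j_l}.$$
Here we used $M\eta2^{-k_1}=o(n^{-1/2})$. Since $v_l\in\mathcal S_l$, (B.2) gives $\|v_l\|_{(k)}\lesssim j_l^{O(1)}|v_l|$. Consequently,
$$\|\hat u(s)\|_{(k)}/\ell_k\lesssim w\,j_k^{O(1)}2^{-j_k}+L^{O(1)}\eta .$$
There is an integer $j_0=j_0(w)$, independent of $n$, such that the left side is at most $c_2$ when $j_k>j_0$ and $n$ is large. By induction over the slots, (B.3) holds up to $s=s_{k^*}$, where $k^*=L-j_0$.

STEP 3 (Anti-concentration). At $s=s_{k^*}$, the sum in (B.3) is $O(M\eta2^{k^*-k_1})=o(1)$. Let $X$ be the $\chi_{k^*}$-coordinate of $\bar u(s_{k^*})$. It is an average of $n$ i.i.d. centered variables. By Lemma B.1 and (3), each has size $O(\Lambda2^{k^*})$ and variance at least $\tau_L4^{k^*}$. The standard deviation of $X$ is thus at least a constant times $2^{-j_0}$. The Berry–Esseen theorem gives
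$$\mathbb P(|X|\le c)\lesssim2^{j_0}c+\Lambda/\sqrt n.$$
Together with $\mathbb P(W>w)\lesssim w^{-2}$, this yields
$$\limsup_{n\to\infty}\mathbb P\Big\{\sup_\tau\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma<c\Big\}\lesssim w^{-2}+2^{j_0(w)}c.$$
Let $c\downarrow0$ and then $w\to\infty$. ∎

## APPENDIX C: PROOFS OF THE TECHNICAL LEMMAS

**C.1. Proof of Lemma A.1.** We use the Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1]. For a class of sets of VC dimension $v\ge1$, it gives, with probability at least $1-1/n$,
$$|\mathbb P_nE-\mathbb PE|\lesssim\sqrt{\mathbb P(E)\,v\log(n)/n}+v\log(n)/n$$
for all $E$ in the class. Apply it to intersections of at most three half-spaces in $(x,y)$, with or without the event $\{\Delta=1\}$. This class has $v\lesssim p$.

Let $\Gamma_n,R_n$ be the empirical versions of $\Gamma,R$. For $|a|=1$,
$$a^Tx=\int_0^\Lambda\{1(a^Tx>t)-1(a^Tx<-t)\}\,dt.$$
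Also, $y$ lies between $x^T\beta$ and $x^T\beta'$ with probability at most $\Lambda|\beta-\beta'|$. It follows that $n^{-1}\sum_ix_i-\mathbb Ex$, $\Gamma_n-\Gamma$ and $R_n-R$ are uniformly bounded by $\Lambda^{O(1)}\sqrt{\log(n)/n}$, and that

$$
|(\Gamma_n-\Gamma)(\beta)-(\Gamma_n-\Gamma)(\beta')|\le\Lambda^{O(1)}\Big\{\sqrt{\frac{|\beta-\beta'|\log n}{n}}+\frac{\log n}{n}\Big\}. \tag{C.1}
$$

The same bound holds for $R$.

The smoothed terms in $\hat Q_k$ are averages of $\Gamma_n$ and $R_n$ over intercept shifts $hs$, with $s$ distributed as $K$. By symmetry of $K$, this averaging changes $\Gamma$ and $R$ by $O(\Lambda h^2)$. If $h>0$, then $\hat Q_k(\hat\beta_k)=0$. If $h=0$, then $|\hat Q_k(\hat\beta_k)|\le p\Lambda/n$, because almost surely no fitted hyperplane contains more than $p$ uncensored observations. Extending the integral from $\tau_k$ to $\tau$ costs $O(\delta^*)$. This proves (i).

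For (ii), we first bound the inverse of (2). Suppose $\delta$ solves (2) with a bounded right side $F$. Then $v=A^{-1}(J\delta-F)/(1-\tau)$ is absolutely continuous, vanishes at $\tau_L$, and satisfies
$$v'=Dv-A^{-1}\{NJ^{-1}F/(1-\tau)+F/(1-\tau)^2\}.$$
Since $\|N\|\lesssim\Lambda$ and $\|J^{-1}\|\le\Lambda$,

$$
|\delta(\tau)|\lesssim\Lambda^3\,\bar\Phi(\tau)\sup_{s\le\tau}|F(s)|. \tag{C.2}
$$

At $\beta^*(\tau)$, the derivatives of $\Gamma$ and $R$ are $J$ and $-\{J+(1-\tau)N\}$. The Taylor remainders at displacement $\delta$ are at most $\Lambda^2|\delta|^2/2$. Moreover, $\beta^*$ makes the left side of (i) zero, and $\beta^*$ and $R$ are $\Lambda$-Lipschitz.

Now let $\delta=\hat\beta-\beta^*$ and $\varrho=n^{-2/5}$, and take $C_4$ large. Suppose $\tau_k\le\tau'$ and $|\delta|\le\varrho$ on $[\tau_L,\tau_k)$, which is vacuous for $k=0$. Then, uniformly in $\beta$,
$$\hat Q_k(\beta)=\Gamma(\beta)-\Gamma(\beta^*(\tau_k))+O(\Lambda\varrho).$$
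For $|v|\le\Lambda^{-3}$, we have $\langle\Gamma(\beta^*+v)-\Gamma(\beta^*),v\rangle\ge|v|^2/(2\Lambda)$. Hence $\hat Q_k$ points strictly outward on a sphere of radius $O(\Lambda^2\varrho)$ about $\beta^*(\tau_k)$. By convexity, minimizers exist and lie in the corresponding ball.

Thus $|\delta|\lesssim\Lambda^2\varrho$ up to the next grid point. On that range, (i) and Taylor's formula show that $\delta$ solves (2) with a right side of size $O(\eta+\Lambda^6\varrho^2)$. By (C.2), $|\delta|\le\varrho$ on its intersection with $[\tau_L,\tau']$. Induction gives $|\delta|\le\varrho$ on $[\tau_L,\tau']$.

Finally, use (C.1) to evaluate the empirical processes at $\beta^*$ instead of at the shifted $\hat\beta$. Then $\delta$ solves (2) with a right side that differs from $m_n$ by at most
$$\Lambda^{O(1)}\Big\{\sqrt{(\varrho+h)\log(n)/n}+\log(n)/n+\varrho^2+h^2+\delta^*\Big\}\le\Lambda^{O(1)}n^{-1/2-2a_1},$$
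where $a_1=\min(a_0,1/9)/2$. Applying (C.2) to $\delta-\delta_n$ proves (ii). ∎

**C.2. Proof of Lemma A.2.** Dividing $f$ by $f_0(\tau)$ leaves $D$ unchanged, so assume $f_0=1$. Then $J^{-1}A$ is self-adjoint in the $A$-inner product, with spectrum in $[(1+\epsilon)^{-1},1]$. For $v=J^{-1}Au$, this gives $|v|\le\sqrt2|u|$, which is the first claim, and $|u-v|\le\sqrt2\epsilon|u|$.

Put $\psi=x^Tu-f\,x^Tv$. Then $Du=A^{-1}\mathbb E(\nu\psi x)$. Since $|\psi|\le|x^T(u-v)|+\epsilon|x^Tv|$,
$$\mathbb E(\nu\psi^2)\le8\epsilon^2\|B\|\,|u|^2.$$
For an interval $E=[t,t']$ and a unit vector $a$, the identity $(A^{-1})'=A^{-1}BA^{-1}$ gives
$$\int_E\mathbb E\{\nu\,(a^TA^{-1}x)^2\}=a^T\{A(t')^{-1}-A(t)^{-1}\}a\le4\Big\|\int_EB\Big\|.$$
By the Cauchy–Schwarz inequality,

$$
\Big|\int_EDu\Big|^2\le32\,\epsilon^2\,\Big\|\int_EB\Big\|\cdot\int_E\|B\|\cdot\sup_E|u|^2. \tag{C.3}
$$

We bound the two factors involving $B$ by Jensen's inequality, which applies to sub-probability measures because $\Psi(0)=0$. Let $a(\tau)$ be a leading unit eigenvector of $B(\tau)$. The measure $\pi^{-1}\nu\,d\tau\,d\mathbb P$ has mass at most one, so
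$$\Psi\Big(\frac1{\pi b^2}\int_{\mathcal I}\|B\|\Big)\le\frac1\pi\int_{\mathcal I}\bar\nu(\tau)\,\mathbb E\Psi\Big\{\frac{(a(\tau)^Tx)^2}{b^2}\Big\}d\tau\le M.$$
Similarly, if $\int_E\mathbb E\nu\le\pi/k$, then for any fixed unit vector $a$,
$$\Psi\Big(\frac k{\pi b^2}\int_Ea^TBa\Big)\le\frac k\pi\,\mathbb E\Big[\Psi\Big\{\frac{(a^Tx)^2}{b^2}\Big\}\int_E\nu\Big]\le k.$$

Partition $\mathcal I$ into at most $2k$ intervals, each carrying at most a fraction $1/k$ of both $\int_{\mathcal I}\mathbb E\nu$ and $\int_{\mathcal I}\|B\|$. If $E$ is contained in one of them, then
$$\Big\|\int_EB\Big\|\le\frac{\pi b^2\omega(k)^2}{k},\qquad\int_E\|B\|\le\frac{\pi b^2\omega(M)^2}{k}.$$
Take $k=\lceil144b^4\mathcal L\rceil$. By (C.3) and (6),
$$\Big|\int_EDu\Big|\le6b^2\theta\,\frac{\omega(k)\omega(M)}k\sup_E|u|\le6b^2\sqrt{\frac{\mathcal L}k}\,\sup_E|u|\le\frac12\sup_E|u|.$$
On each piece, with left endpoint $t$, we therefore have $\sup|u|\le2|u(t)|+4\sup|F|$. Iteration gives $\sup|u|\le5\cdot4^k\sup|F|$.

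For the bound in terms of $p$, use $\|\int_EB\|\le\pi$ and $\int_{\mathcal I}\|B\|\le\int_{\mathcal I}\operatorname{tr}B\le\pi p$. The same iteration then needs only $\lceil128\theta^2p\rceil$ intervals. ∎

**C.3. Proof of Lemma B.1.** Consider slot $(k,i)$. Let the indices $0,1,2,3$ refer to the coordinates $1-\iota$, $\chi_{k-1}$, $r_{ki}$ and $\chi_k$, with unit vectors $e_0,\dots,e_3$. Put
$$\xi=\gamma_ke_2+\alpha_ke_3,\qquad\mu=\frac{\pi\varpi_k}{4d_k}.$$
Let $A,J$ denote the matrices at the start of the window, and $A^+,J^+$ those at its end. The subjects who can be censored in this window have $x=e_0\pm\xi$. Hence
$$A^+=A-\mu(\xi\xi^T+e_0e_0^T),\qquad J=A+T,\qquad J^+=A^++T,$$
where
$$T=\kappa\,\mathbb E(\iota\,\sigma_{ki}\,xx^T)=\frac\kappa2\big(e_1e_2^T+e_2e_1^T+e_\iota e_{\sigma_{ki}}^T+e_{\sigma_{ki}}e_\iota^T\big).$$
By induction over the slots, $A$ has off-diagonal entries only within blocks. It has none in the row of $r_{ki'}$ before the window of slot $(k,i')$. The eigenvalues of $A,A^+$ lie in $[1/4,1]$, and those of $J,J^+$ lie in $[1/6,4/3]$.

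If $u'=Du$, then $w=Au$ solves $w'=-NJ^{-1}w$. Off the window $N=B=0$, so $w$ and $u$ are constant. On parts 3–5 we have $J'=-N$, so $J^{-1}w$ is constant. Across the slot, therefore, $A^+u^+=J^+J^{-1}Au$. This rearranges to
$$u^+-u=(A^+)^{-1}(A-A^+)J^{-1}Tu.$$

The span of $e_0$ is invariant under $J$ and annihilated by $T$. The same holds for block $k$ with the coordinate $r_{ki}$ removed. Thus $e_0^TJ^{-1}T=e_3^TJ^{-1}T=0$. Since $A^+\succeq A/2$, the Sherman–Morrison formula gives $(A^+)^{-1}\xi=\varsigma A^{-1}\xi$ with $\varsigma\in[1,2]$. We obtain

$$
u^+-u=\frac{\varsigma\mu\kappa\gamma_k}2\big\{(J^{-1})_{22}u_1+(J^{-1})_{21}u_2\big\}\Big(\alpha_kA^{-1}e_3+\frac{\gamma_k}{A_{22}}e_2\Big). \tag{C.4}
$$

The same formula holds partway through the slot, with a smaller $\mu$.

By (C.4), stage $k$ changes only block $k$, and the coordinate $r_{ki}$ is unchanged before its own slot. In particular, $u_1$ is constant during stage $k$. The coefficient of $u_1$ in $u_3^+-u_3$ is
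$$\lambda_{ki}=\tfrac12\varsigma\mu\kappa\alpha_k\gamma_k(J^{-1})_{22}(A^{-1})_{33}\ge\frac{\theta\varpi_k\alpha_k\gamma_k}{32d_k}.$$
The sum $\lambda_k=\sum_i\lambda_{ki}$ does not depend on $\gamma_{k+1},\dots,\gamma_L$. It is continuous in $\gamma_k$ and tends to zero with $\gamma_k$. By (B.1), it is at least $2$ at the largest permitted $\gamma_k$. Choose $\gamma_1,\gamma_2,\dots$ successively so that every $\lambda_k=2$.

Start from the unit vector of $\chi_0$. Then $u_2=0$ on entry to each slot, so stage $k$ sets $u_{\chi_k}=2u_{\chi_{k-1}}$. This proves (i).

For (ii), first start from a unit vector at the beginning of a slot in stage $j$. Then $|u_2|\le1$ on entry to each subsequent slot. Since $\lambda_l=2$, we have $\theta\varpi_l\alpha_l\gamma_l\le64$. During stage $l$, (C.4) gives $|u_{\chi_l}|\le2|u_{\chi_{l-1}}|+O(1)$, and hence $|u_{\chi_l}|\lesssim2^{l-j}$. The vectors $e_2$ of different slots are orthogonal, so the total change in block $l$ is at most a constant times
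$$(|u_{\chi_{l-1}}|+1)\,\frac{\theta\varpi_l\gamma_l}{d_l}\,\big(d_l\alpha_l+\sqrt{d_l}\,\gamma_l\big)\lesssim2^{l-j}.$$
For a general $s$, let $t$ be the start of its slot. Then
$$\Phi(s',s)-I=\{\Phi(s',t)-\Phi(s,t)\}\Phi(s,t)^{-1}.$$
The last factor is bounded, by the relation $A^+u^+=J^+J^{-1}Au$ for a partial slot. ∎

**C.4. Proof of Lemma B.2.** Let the slot be $(k,i)$, and put $w(\tau)=A(\tau)\Phi(\tau,s)\hat u(s)$. We construct an exact solution of the nonlinear population equation and compare $\hat\beta$ with it.

STEP 1 (Construction). For $\sigma\in\{-1,0,1\}$, define $\phi_\tau(t,\sigma)$ and $G_\tau$ by
$$\int_\tau^{\tau+\phi_\tau(t,\sigma)}\frac{dv}{1+\vartheta_{ki}(v)\sigma}=t,\qquad G_\tau(\delta)=\mathbb E\{xS(\tau,x)\,\phi_\tau(x^T\delta,\sigma_{ki})\}.$$
The Jacobian of $G_\tau$ is symmetric with eigenvalues in $[1/6,4/3]$. So $G_\tau$ is a strongly monotone, bi-Lipschitz bijection of $\mathbb R^p$ that fixes $0$. Set
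$$\delta^\circ(\tau)=G_\tau^{-1}\{(1-\tau)w(\tau)\},\qquad\beta^\circ=\beta^*+\delta^\circ.$$
These functions are Lipschitz in $\tau$.

We claim that $G_\tau$ maps $\mathcal S_j$ into itself for $j<k$. Since $\phi_\tau(t,0)=t$,
$$G_\tau(\delta)=A(\tau)\delta+\mathbb E[\iota x\{\phi_\tau(x^T\delta,\sigma_{ki})-x^T\delta\}].$$
The matrix $A$ preserves $\mathcal S_j$, and $\sigma_{ki}$ is a coordinate of $\mathcal S_j$. On the core, no coordinate outside $\mathcal S_j$ is a product of coordinates in $\mathcal S_j$. It therefore has conditional mean zero given them, which proves the claim.

By strong monotonicity, $G_\tau$ maps $\mathcal S_j$ onto itself. Hence $\operatorname{dist}(\delta^\circ,\mathcal S_j)\lesssim\operatorname{dist}(w,\mathcal S_j)$. The bounded matrix $A(\tau)\Phi(\tau,s)$ also preserves $\mathcal S_j$. It follows that
$$|x^T\delta^\circ(\tau)|\le\|\delta^\circ(\tau)\|_{(k)}\lesssim\|\hat u(s)\|_{(k)}\le c_2\ell_k .$$
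Put $v=\tau+\phi_\tau(x^T\delta^\circ,\sigma_{ki})$. For small $c_2$, $|v-\tau|$ is less than one twentieth of the length of this slot and of its neighbors, and $v\in[\tau_L/2,(1+\tau_U)/2]$. Then $x^T\beta^\circ(\tau)=t_v(x)$.

At both ends of the slot, $G_\tau(\delta^\circ)=A\delta^\circ$. Therefore
$$\beta^\circ(s)=\hat\beta(s),\qquad\delta^\circ(s')=(1-s')\Phi(s',s)\hat u(s).$$

STEP 2 (Exactness). We have $\Gamma(\beta^\circ)=\mathbb E\{x\int_0^vS(t,x)\,dt\}$ and $R(\beta^\circ)=\mathbb E\{x(1-v)S(v,x)\}$. With $\psi=(v-\tau)/(1-\tau)$, for almost every $\tau$,

$$
\frac d{d\tau}\Gamma(\beta^\circ)-\frac{R(\beta^\circ)}{1-\tau}=(1-\tau)\,\mathbb E\{xS(v,x)\,\partial_\tau\psi\}. \tag{C.5}
$$

If $\tau$ is farther than $\ell_k/14$ from the window, then $S(v,x)=S(\tau,x)$, and this is locally constant in $\tau$. The expectation in (C.5) then equals $w'(\tau)=0$.

Otherwise both $\tau$ and $v$ lie in parts 3–5. There $G_\tau(\delta^\circ)=J\delta^\circ$, so $\psi=(1+\kappa\sigma_{ki})\,x^TJ^{-1}w$. This is constant in $\tau$ by Section C.3. In both cases (C.5) vanishes.

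STEP 3 (Comparison). By Step 2 and Lemma A.1(i) at $s$ and $\tau$,
$$|\Gamma(\hat\beta(\tau))-\Gamma(\beta^\circ(\tau))|\le\varphi(\tau):=2\eta+\int_s^\tau|R(\hat\beta)-R(\beta^\circ)|\,dH.$$
Let $\varrho_0$ be a small constant times $\ell_k/\Lambda$. For $\beta$ within $\varrho_0$ of $\beta^\circ(\tau)$, we have $g(x^T\beta|x)\ge1/3$ and $f_y(x^T\beta|x)\lesssim1/\ell_k$. Since $\Gamma$ is monotone on all of $\mathbb R^p$,
$$\min(|\hat\beta(\tau)-\beta^\circ(\tau)|,\varrho_0)\le6\varphi(\tau).$$
As long as $6\varphi<\varrho_0$, it follows that $\varphi'\lesssim\varphi/\ell_k$. The slot has length $\ell_k$, the function $\varphi$ is continuous, and $\eta=o(\varrho_0)$. Gronwall's inequality therefore gives $\varphi\lesssim\eta$ throughout the slot. Hence $|\hat\beta(s')-\beta^\circ(s')|\lesssim\eta$, as required. ∎
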